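# Testing Challengers without Training Them: The Minimax Regret of Online AutoML with Linear Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

An online AutoML algorithm must compete with the best of $K$ configurations while only $b$ models are live. For learners with $\sqrt T$ regret, the best known guarantee is $\tilde O(\sqrt{KT/b})$. We show that for linear learners with square loss on i.i.d. data, the cost of search is additive and of lower order in $T$. With four live models and no model persistence, our algorithm has regret $O(\sqrt T)+\tilde O(K^{2/3}T^{1/3})$ against unit-norm predictors. We then determine the minimax regret against predictors of norm $B$. For every budget $C\log\log T\le b\le K$, it equals

$$\min\Big\{T,\ \ B\sqrt T+\Big(\frac{BK}{b}\Big)^{2/3}T^{1/3}+B\Big(\frac Kb\Big)^{3/4}T^{1/4}+\frac{B^2K}{b^2}\Big\}\tag{1}$$

up to logarithmic factors. Two live models are necessary and sufficient to remove $K$ from the leading term.

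## 1 Introduction

**Motivation.** Wu et al. (2021) introduced online AutoML, with the choice of feature interactions for an online linear regressor as their main application. Their setting has three constraints.

1. Only $b$ models may process each example, although there are many more configurations.
2. A model that leaves this live set is lost.
3. Every prediction counts, including those made during the search.

Ideally, a constant budget would match the best configuration run alone. Suppose that configuration has regret $\sqrt T$. The ChaCha algorithm of Wu et al. then guarantees $\tilde O((K/b)\sqrt T+T^{2/3})$. Latypov et al. (2025) obtain $\tilde O(\sqrt{KT/b})$ when paused models can be resumed. Both methods judge a challenger by its loss, so they must train it before they can judge it.

Must the search multiply the cost of learning?

### 1.1 What we do

For linear learners, it need not. Long before a challenger predicts well, its predictions become correlated with the champion's errors. This correlation estimates the gain that full training would bring. In the unit ball, reaching accuracy $\epsilon$ takes $\epsilon^{-2}$ examples, whereas detecting a gain of $\epsilon$ takes only $\epsilon^{-3/2}$.

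Section 2 defines the setting, and Section 3 builds algorithms on this observation. Section 4 gives the guarantees, summarized here for unit-norm predictors and $b\le K\le T$.

| Live models | Regret | Source |
|---|---|---|
| $b$ | $\tilde O((K/b)\sqrt T+T^{2/3})$ | Wu et al. (2021) |
| $b$, with persistence | $\tilde O(\sqrt{KT/b})$ | Latypov et al. (2025) |
| $1$ | $\Omega(\sqrt{KT})$ | Theorem 3 |
| $2$ | $O(\sqrt T)+\tilde O(KT^{3/8})$ | Theorem 3 |
| $b\ge4$ | $O(\sqrt T)+\tilde O((K/b)^{2/3}T^{1/3})$, optimal up to logarithms | Theorems 1 and 2 |

Thus four live models can search almost $T^{1/4}$ configurations at a constant factor in worst-case regret. The same algorithm handles infinitely many configurations and adapts to their unknown norms and spectra.

Theorem 2 establishes the full rate (1). Its last term decreases quadratically in the budget, because a larger budget both speeds up testing and lets the champion absorb more weak improvements.

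We depart from ChaCha in two ways: challengers fit residuals, and a prediction may combine several live models. Every model that is evaluated counts against the budget, even if it is frozen.

### 1.2 Related work

Agarwal et al. (2012) study model selection under a computational budget. Latypov et al. (2025) prove that $\sqrt{KT/b}$ is optimal when each prediction follows a single abstract learner. Online kernel selection with a constant number of kernels per round also has guarantees of order $\sqrt{KT}$ (Li and Liao, 2022; Li et al., 2024). Those guarantees cover adversarial data, which ours do not. Saad and Blanchard (2022) obtain fast rates by combining a few queried experts, but their experts need no training.

It is known that explained variance can be estimated from $\sqrt d$ examples when the covariance is known (Dicker, 2014; Kong and Valiant, 2018). Related rates appear in kernel testing (Hagrass et al., 2024). The closest use of this idea is by Foster et al. (2019), who reduce exploration when choosing among nested linear contextual bandit models. Their learner sees all features of every context, and their analysis needs conditions on the covariance. Here the features themselves are rationed, the covariance is arbitrary, and every model may be misspecified.

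We use several established techniques:

- averaged stochastic gradient descent (Bach and Moulines, 2013; Jain et al., 2018);
- random trace estimation (Hutchinson, 1989);
- residual fitting and midpoint improvement (Friedman, 2001; Audibert, 2007);
- sampling from a pool of violators, in the spirit of Clarkson (1995).

Our hard instances adapt constructions from distribution testing, which are credited where they are used.

## 2 Learning Setting

Examples $(X_t,Y_t)$ are i.i.d. with $|Y_t|\le1$. Configuration $k$ is a feature map $\phi_k$ into a separable Hilbert space, with $\|\phi_k(X)\|\le1$. The configurations form a fixed, possibly infinite list. For example, one may list everything reachable by ChaCha's configuration oracle in breadth-first order.

A live model consists of a configuration and a constant number of vectors. Before each example arrives, the algorithm chooses at most $b$ live models. It sees only their features, predicts $\hat Y_t$, and then receives $Y_t$. Eviction erases a model's vectors, although scalar scores may be kept. Our algorithms store no examples and use a constant number of vector operations per live model per round. Our lower bounds allow unlimited memory and computation.

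Write $L(g)=\mathbb E(g(X)-Y)^2$ and $L(k,w)=L(\langle w,\phi_k\rangle)$. The regret against $(k,w)$ is

$$R_T(k,w)=\sum_{t=1}^T\mathbb E(\hat Y_t-Y_t)^2-TL(k,w).$$

Let $R^*(B,K,b,T)$ be its minimax value over all distributions, feature maps, $k\le K$ and $\|w\|\le B$. Put $B_w^2=1+\|w\|^2$ and $\Sigma_k=\mathbb E\phi_k\phi_k^\top$. The effective dimension of configuration $k$ is

$$d_k(\lambda)=1+\operatorname{tr}\big(\Sigma_k(\Sigma_k+\lambda I)^{-1}\big)\le1+1/\lambda .$$

The map $\operatorname{clip}$ projects onto $[-1,1]$. The letters $c,C$ denote universal positive constants that may change between lines. The notation $\tilde O$ hides powers of $\log(bKT)$.

## 3 Method

### 3.1 Testing a challenger without training it

A *champion* is a function $g$ with values in $[-1,1]$. A *challenger* is a pair $(k,\lambda)$ with $0<\lambda\le1$. It regresses the residual $r=Y-g(X)$ on the features $\psi=(\phi_k(X),g(X))$. Note that $|r|\le2$ and $\|\psi\|^2\le2$. Define

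$$\Sigma=\mathbb E\psi\psi^\top,\quad H=\Sigma+\lambda I,\quad \mu=\mathbb E[r\psi],\quad v^\circ=H^{-1}\mu,\quad d=\operatorname{tr}(\Sigma H^{-1}).$$

Eigenvalue interlacing gives $d\le d_k(\lambda)\le2/\lambda$. With $\|v\|_H^2=\langle v,Hv\rangle$, the challenger's *gain* is

$$G=\langle\mu,v^\circ\rangle=\max_v\{2\langle\mu,v\rangle-\|v\|_H^2\}\in[0,4].$$

Expanding the square shows that, for every $v$,

$$L\big(\operatorname{clip}(g+\langle v,\psi\rangle)\big)\le L(g)-G+\|v-v^\circ\|_H^2.\tag{2}$$

Taking $v=(w,-1)$ in the maximum gives

$$G\ge L(g)-L(k,w)-\lambda B_w^2.\tag{3}$$

The routine $\mathrm{SGD}(n)$ uses $2n$ fresh examples. Starting at $v_0=0$, with $\eta=1/12$, it computes

$$v_t=v_{t-1}+\eta\big(r_t\psi_t-\langle v_{t-1},\psi_t\rangle\psi_t-\lambda v_{t-1}\big)$$

and returns $\bar v=\frac1n\sum_{t=n+1}^{2n}v_t$. The variant $\mathrm{SGD}_z(n)$ replaces $r_t\psi_t$ by a fixed vector $z$.

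**Algorithm 1: Screen** (lease $m$, confidence parameter $\Lambda$).

Repeat the following steps $24\Lambda$ times on fresh examples.

1. Run $\bar v\leftarrow\mathrm{SGD}(m)$. Record $\frac1m\sum_i r_i\langle\bar v,\psi_i\rangle$ over the next $m$ examples.
2. Form $z=m^{-1/2}\sum_i\sigma_i\psi_i$ over the next $m$ examples, with independent random signs $\sigma_i$. Record $\langle z,\mathrm{SGD}_z(m)\rangle$.

Let $\hat G$ and $\hat d$ be the medians of the two lists. Return $\hat G$ and $\hat D=\max\{1,2\hat d+100\}$.

Screen occupies one slot for $144\Lambda m$ rounds.

### 3.2 Live challenger scheduling

Fix a depth $J\ge2$ with $b\ge2J$. The deployed champion uses at most $J$ slots. Its unfinished successor uses at most $J-1$, which leaves $b'=b-2J+1$ slots for challengers.

For a training size $n$, put

$$\Lambda=\lceil\log_2(2bn)\rceil,\qquad m_k=\Big\lfloor\frac{n}{144\Lambda^3\lceil k/b'\rceil}\Big\rfloor,\qquad C_1=240^2.$$

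A *pass* visits the configurations with $m_k\ge1$ in consecutive groups of $b'$.

**Algorithm 2: Screen and promote.**

For $n=1,2,4,\dots$, run an epoch of $J$ stages, each padded to $3n$ rounds. During the epoch, predict with the previous epoch's final champion, or with zero in the first epoch.

- *Stage 1 (seed).* Make a pass. For each $k$, run $\mathrm{SGD}(m_k)$ with $g=0$ and $\lambda=m_k^{-1/2}$. Measure the clipped predictor's loss on $\Lambda m_k$ fresh examples and add $8/\sqrt{m_k}$. Keep the predictor with the smallest value so far. It becomes $g$ at the end of the pass.
- *Stages $2,\dots,J$ (promotion).* Make a pass. Screen each $k$ against $g$, with lease $m_k$, at every power of two $\lambda\in[C_1/m_k,1]$. With $\gamma=40/\sqrt{\lambda m_k}$, assign the score
$$(1-2\gamma)\hat G-\lambda-\frac{26\sqrt{\hat D}}{m_k}-\frac{20\hat D}{n}.$$
If some score is positive, train the highest-scoring challenger from scratch with $\mathrm{SGD}(n)$. Then set $g\leftarrow\operatorname{clip}(g+\langle\bar v,\psi\rangle)$.

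There are at most $\Lambda$ values of $\lambda$, so group $i$ needs at most $n/(\Lambda i)$ rounds. A pass therefore takes at most $n$ rounds, and each stage fits in its allotted time.

### 3.3 Wide promotions

When both $B$ and $b$ are large, it pays to use shorter tests and promote many challengers together. To train them jointly, we use the surrogate loss

$$\tilde\ell(a,y)=(a-y)^2-(a-\operatorname{clip}a)^2.$$

Its derivative is $2(\operatorname{clip}a-y)$, so it is convex, $2$-smooth and $4$-Lipschitz. It also satisfies $(\operatorname{clip}a-y)^2\le\tilde\ell(a,y)\le(a-y)^2$. Let $\tilde L$ denote its expectation.

Fix a champion $g$ and let $\psi_k=(\phi_k,g)$. For a function $h$ and a multiset $S$ of configurations, define

$$F(h,S,v)=\tilde L\Big(h+\sum_{k\in S}\langle v_k,\psi_k\rangle\Big)+\lambda\sum_{k\in S}\|v_k\|^2.$$

Repeated members of $S$ have separate vectors. The routine $\mathrm{Fit}(h,S)$ minimizes $F$ by stochastic gradients on $n$ fresh examples and returns $h+\sum_k\langle\hat v_k,\psi_k\rangle$.

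**Algorithm 3: Wide promotion** (champion $g$, width $W\ge2$ a power of two).

Set $\mathcal P=\{1,\dots,K\}$. Repeat the following iteration $\nu=\lfloor\log_2K\rfloor+1$ times. All draws from $\mathcal P$ are independent and uniform.

1. Set $h=g$. For $s=W/2,W/4,\dots,1$, toss a fair coin. On heads, replace $h$ by $\mathrm{Fit}(h,S)$, where $S$ consists of $s$ draws.
2. Define two proposals: $(g+\operatorname{clip}h)/2$, and $\operatorname{clip}\mathrm{Fit}(g,S)$ with $W$ fresh draws.
3. Screen each $k\in\mathcal P$ with features $\psi_k$ and residual $Y-\operatorname{clip}h$. Keep the $\lfloor|\mathcal P|/2\rfloor$ configurations with the largest $\hat G$.

Return one of the $2\nu$ proposals uniformly at random. Its index is drawn in advance, so the others need not be stored.

Appendix A.3 sets the parameters $\lambda,m,n,\Lambda$.

## 4 Theory

The first two lemmas hold for any i.i.d. pairs $(\psi,r)$ with $\|\psi\|^2\le2$ and $|r|\le2$, and any $\lambda\in(0,1]$.

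**Lemma 1.** Let $\bar v=\mathrm{SGD}(n)$.

**Claim 1.** For every $z$, $\ \mathbb E\|\mathrm{SGD}_z(n)-H^{-1}z\|_H^2\le15\langle z,H^{-1}z\rangle/(\lambda n)$.

**Claim 2.** $\mathbb E\|\bar v-v^\circ\|_H^2\le20d/n+30G/(\lambda n)$.

**Claim 3.** $\mathbb E\langle\mu,\bar v-v^\circ\rangle^2\le20G/n+30G^2/(\lambda n)$.

**Lemma 2.** If $\lambda m\ge1000$, then with probability at least $1-2e^{-3\Lambda}$,

$$|\hat G-G|\le26\Big(\frac{G}{\sqrt{\lambda m}}+\sqrt{\frac Gm}+\frac{\sqrt d}{m}\Big)\qquad\text{and}\qquad d\le\hat D\le3d+200.$$

**Proposition 1.** Fix an epoch of Algorithm 2 and a pair $(k,w)$ with $m=m_k\ge1$. Let $g_j$ be the champion after stage $j$, and let $\Delta_j=\mathbb EL(g_j)-L(k,w)$. Then $\Delta_1\le CB_w^2/\sqrt m$. Moreover, for every $\lambda\ge C_1/m$,

$$\Delta_{j+1}\le\frac{120}{\sqrt{\lambda m}}\max\{\Delta_j,0\}+C\Big(\lambda B_w^2+\frac{d_k(\lambda)}n+\frac{\sqrt{d_k(\lambda)}}m\Big).$$

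**Proof intuition of Proposition 1.** A briefly trained challenger has error of order $d/m$. This error biases its loss, but it only adds noise of order $\sqrt d/m$ to its correlation with the residual. The other errors in Lemma 2 shrink with the gain, so they fall as the champion improves. Only the winner pays for training, and it pays $d/n$.

**Theorem 1.** Let $a_J=\frac12(\frac23)^{J-1}$. For a round $t$ and a configuration $k$, put

$$M=\frac{t}{J\lceil k/b'\rceil\log_2^3(2bt)}.$$

For every $w$ and every $\lambda\ge M^{a_J-1}$, Algorithm 2 satisfies

$$\mathbb E(\hat Y_t-Y_t)^2-L(k,w)\le C\Big(\lambda B_w^2+\frac{J\,d_k(\lambda)}t+\frac{\sqrt{d_k(\lambda)}}M\Big).\tag{4}$$

In particular, with $J=2$ and any $b\ge4$, simultaneously for all $T$, $k$ and $w$,

$$R_T(k,w)\le CB_w\sqrt T+CB_w^2\lceil k/b\rceil^{2/3}T^{1/3}\log^2(2bT).\tag{5}$$

**Remark (special cases of Theorem 1).** Let $\|w\|\le1$ and $b,k\le K$.

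- Suppose $d_k(\lambda)=O(\lambda^{-\tau})$ with $0<\tau\le1$. Choose a constant $J$ with $a_J\le\tau/(2+\tau)$, and take $\lambda=\max\{t^{-1/(1+\tau)},M^{-2/(2+\tau)}\}$. The regret is
$$O\big(T^{\tau/(1+\tau)}\big)+\tilde O\big((K/b)^{2/(2+\tau)}T^{\tau/(2+\tau)}\big).$$
The first term is the usual rate for ridge regression on configuration $k$ alone.
- Let $J_T=O(\log\log T)$ be the least $J\ge2$ with $a_J\log_2T\le1$. At this depth, (4) allows $\lambda=2/M$ for all $t\le T$. If $\phi_k$ has dimension $D$, the regret is $\tilde O(D+K\sqrt D/b)$.

**Theorem 2.** For all $B\ge1$, $T\ge2$ and $2J_T\le b\le K$, the minimax regret $R^*(B,K,b,T)$ equals (1) up to powers of $\log(KT)$. The lower bound holds for every $1\le b\le K$. It loses only constant factors in the first three terms and a factor $O(\log^2T)$ in the fourth.

**Proof intuition of Theorem 2.** Multiplying $\lambda$ by $W$ shortens a test's warm-up by a factor $W$, but each challenger may then offer only a $1/W$ share of the improvement. Algorithm 3 recovers the rest. If many challengers offer different gains, a joint fit collects them. If they offer the same gain, fitting a few removes it and lets us discard half of the pool. For the lower bound, we hide one useful configuration among decoys that look identical to it for about $bT/K$ observations.

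**Theorem 3.** For $2\le K\le T$,

$$R^*(1,K,1,T)\ge c\sqrt{KT}\qquad\text{and}\qquad R^*(1,K,2,T)\le C\sqrt T+\tilde O(KT^{3/8}).$$

The upper bounds in Theorems 2 and 3 use $B$, $K$ and $T$ as inputs. Algorithm 2 needs only $b$ and $J$.

## 5 Conclusion

For linear learners, online AutoML requires testing many configurations but training only a few. This gives the minimax rate (1), and it lets a constant budget match the leading order of the best configuration's regret bound.

The analysis uses i.i.d. data, square loss and linear learners. We have not optimized the constants or run experiments. The exact lower-order terms remain open for $b\in\{2,3\}$, and for growing $B$ when $b<2J_T$.

## References

- Agarwal, Bartlett, Duchi (2012). Oracle inequalities for computationally adaptive model selection. arXiv:1208.0129.
- Audibert (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.
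- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bach, Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
- Chan, Diakonikolas, Valiant, Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*.
- Diakonikolas, Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- Dicker (2014). Variance estimation in high-dimensional linear models. *Biometrika*.
- Foster, Krishnamurthy, Luo (2019). Model selection for contextual bandits. *NeurIPS*.
- Friedman (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.*
- Hagrass, Sriperumbudur, Li (2024). Spectral regularized kernel two-sample tests. *Ann. Statist.*
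- Hazan, Kale (2014). Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *JMLR*.
- Hutchinson (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Statist. Simul. Comput.*
- Jain, Kakade, Kidambi, Netrapalli, Sidford (2018). Parallelizing stochastic gradient descent for least squares regression. *JMLR*.
- Kong, Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Latypov, Suvorikova, Kroshnin, Gasnikov, Dorn (2025). Managing self-learning experts under per-round budget constraints. arXiv:2510.22654.
- Li, Liao (2022). Improved regret bounds for online kernel selection under bandit feedback. *ECML-PKDD*.
- Li, Wu, Xu, King (2024). On the necessity of collaboration for online model selection with decentralized data. arXiv:2404.09494.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
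- Saad, Blanchard (2022). Constant regret for sequence prediction with limited advice. arXiv:2210.02256.
- Wu, Wang, Langford, Mineiro, Rossi (2021). ChaCha for online AutoML. *ICML*.
- Wu, Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Proof details

### A.1 Screening

**Proof of Lemma 1.** Let $A_t=\psi_t\psi_t^\top+\lambda I\preceq3I$ and $P=I-\eta H$. Consider the recursion

$$v_t=v_{t-1}+\eta(z_t-A_tv_{t-1}),$$

where $z_t$ is a function of example $t$ with mean $z$. Then $v_t=Pv_{t-1}+\eta z+\eta\zeta_t$, with martingale differences $\zeta_t=z_t-z-(A_t-H)v_{t-1}$. Unrolling gives

$$v_t=(I-P^t)H^{-1}z+\eta\sum_{s\le t}P^{t-s}\zeta_s,\qquad \bar v-\mathbb E\bar v=\frac1n\sum_{s\le2n}Q_s\zeta_s.\tag{6}$$

Here $Q_s=\eta\sum_{t=\max(s,n+1)}^{2n}P^{t-s}$ is a function of $H$, and $0\preceq Q_s\preceq H^{-1}$.

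*Claim 1.* Take $z_t=z$ and put $Z=\langle z,H^{-1}z\rangle$. We have

$$2\langle z,v\rangle\le Z+\|v\|_H^2,\qquad \mathbb E\|z-A_tv\|^2\le6Z+6\|v\|_H^2.$$

Since $6\eta=1/2$, it follows that

$$\mathbb E\|v_t\|^2\le\mathbb E\|v_{t-1}\|^2+\tfrac\eta2\big(3Z-\mathbb E\|v_{t-1}\|_H^2\big).$$

Summing yields $\sum_{t<2n}\mathbb E\|v_t\|_H^2\le6nZ$. We also have $\mathbb E\|\zeta_t\|^2\le2\mathbb E\|v_{t-1}\|_H^2$ and $\|Q_s\zeta_s\|_H^2\le\|\zeta_s\|^2/\lambda$. By (6), the variance of $\bar v$ in the $H$-norm is at most $12Z/(\lambda n)$. Its squared bias is at most $e^{-\lambda n/6}Z\le3Z/(\lambda n)$.

*Claims 2 and 3.* By linearity, $\mathrm{SGD}(n)=\mathrm{SGD}_\mu(n)+\bar u$, where $u_t$ follows the recursion with $z_t=r_t\psi_t-\mu$. For this recursion $\mathbb Eu_t=0$, and $\zeta_t$ is $(r_t-\langle u_{t-1},\psi_t\rangle)\psi_t$ minus its conditional mean. As $u_{t-1}$ is independent of example $t$,

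$$\mathbb E\zeta_t\zeta_t^\top\preceq\big(4+2\|\mathbb Eu_{t-1}u_{t-1}^\top\|\big)\Sigma.$$

Suppose $\mathbb E\zeta_s\zeta_s^\top\preceq5\Sigma$ for all $s\le t$. Then

$$\mathbb Eu_tu_t^\top\preceq5\eta^2\sum_{j\ge0}P^{2j}\Sigma\preceq5\eta I.$$

Because $4+10\eta\le5$, induction gives $\mathbb E\zeta_t\zeta_t^\top\preceq5\Sigma$ for every $t$. By (6), $\mathbb E\bar u\bar u^\top\preceq\frac{10}n\Sigma H^{-2}$. Hence

$$\mathbb E\|\bar u\|_H^2\le10d/n,\qquad \mathbb E\langle\mu,\bar u\rangle^2\le10G/n.$$

Both claims now follow from Claim 1, using $(x+y)^2\le2x^2+2y^2$ and $\langle\mu,e\rangle^2\le G\|e\|_H^2$. ∎

**Proof of Lemma 2.** Let $G'$ and $d'$ be the values recorded in one repetition. Given $\bar v$, the value $G'$ has mean $\langle\mu,\bar v\rangle$ and variance at most $4\|\bar v\|_H^2/m$. Since $\|\bar v\|_H^2\le2G+2\|\bar v-v^\circ\|_H^2$, Lemma 1 gives

$$\mathbb E(G'-G)^2\le\frac{30G^2}{\lambda m}+\frac{29G}m+\frac{160d}{m^2}.$$

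By Chebyshev's inequality, $G'$ satisfies the stated bound with probability at least $3/4$.

Next let $Z=\langle z,H^{-1}z\rangle$, which has mean $d$. Its diagonal and off-diagonal terms are uncorrelated, so

$$\operatorname{Var}Z\le\frac{2d}{\lambda m}+2\operatorname{tr}\big((\Sigma H^{-1})^2\big)\le3d.$$

Claim 1 gives $\mathbb E[(d'-Z)^2\mid z]\le15Z^2/(\lambda m)$. Therefore $\mathbb E(d'-d)^2\le7d+0.03d^2$. With probability at least $3/4$,

$$|d'-d|\le2\sqrt{7d+0.03d^2}\le d/2+50.$$

By Hoeffding's inequality, each median violates its bound with probability at most $e^{-3\Lambda}$. ∎

### A.2 Analysis of Algorithm 2

**Proof of Proposition 1.** A pass visits at most $bn$ configurations. By Hoeffding's inequality, all validation errors in the seed stage are at most their margins $8/\sqrt{m_k}$, except with probability $1/n$. Let $f$ be the seed predictor for configuration $k$. Then

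$$\mathbb EL(g_1)\le\mathbb EL(f)+16/\sqrt m+4/n.$$

By (2), (3) and Lemma 1, $\mathbb EL(f)-L(k,w)\le\lambda B_w^2+160/(\lambda m)$. Substituting $\lambda=m^{-1/2}$ proves the first assertion.

The second assertion is trivial for $\lambda>1$, because losses are at most $4$. Otherwise we may round $\lambda$ up to a power of two. Condition on $g_j$. By a union bound, Lemma 2 holds for all screened challengers except with probability $1/n$. On this event, each challenger satisfies, with its own parameters,

$$|\hat G-G|\le\gamma(G+\lambda)+26\sqrt d/m,\qquad \gamma\le1/6.$$

It follows that

$$(1-3\gamma)G-C\Big(\lambda+\frac{d_k(\lambda)}n+\frac{\sqrt{d_k(\lambda)}}m\Big)\le\text{score}\le(1-\gamma)G-\frac{20d}n.\tag{7}$$

Training uses fresh examples, and $30/(\lambda n)\le\gamma$. By (2) and Claim 2, the right side of (7) is at most the expected decrease in loss from training that challenger. The stage therefore decreases the expected loss by at least the largest score. This also holds when no score is positive.

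Now apply the left side of (7) to $(k,\lambda)$, and then apply (3). The failure event costs at most $8/n$. Averaging over $g_j$ gives $\Delta_{j+1}\le3\gamma\Delta_j$ plus the stated error term. ∎

**Proof of Theorem 1.** Since $d_k\ge1$, inequality (4) is trivial when $M$ is below a universal constant. Otherwise, the champion used in round $t$ was built in an epoch with $t/(12J)\le n\le t$ and $m=m_k\ge cM$. Put

$$\lambda_j=\max\{\lambda,C_1m^{a_j-1}\},\qquad e=\frac{d_k(\lambda)}n+\frac{\sqrt{d_k(\lambda)}}m.$$

Apply Proposition 1 to stage $j+1$ with parameter $\lambda_{j+1}$. Its contraction factor $\theta$ satisfies

$$\theta\le\tfrac12m^{-a_{j+1}/2}\le\tfrac12.$$

Since $a_j-a_{j+1}/2=a_{j+1}$, we have $\theta\lambda_j\le\lambda_{j+1}/2$. Also $\lambda_1\ge m^{-1/2}$, and $d_k$ is nonincreasing. Induction gives $\Delta_j\le2C(\lambda_jB_w^2+e)$, with $C$ from Proposition 1. As $\lambda_J=O(\lambda)$, this proves (4).

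For (5), note that $a_2=1/3$ and $b'\ge b/4$. Take $\lambda=\max\{1/(B_w\sqrt t),M^{-2/3}\}$. The excess loss in round $t$ is then at most $C(B_w/\sqrt t+B_w^2M^{-2/3})$, a bound that is trivial when $M<1$. Summing over $t$ completes the proof. ∎

### A.3 Upper bound in Theorem 2

Predicting zero has regret at most $T$, so assume $B\le\sqrt T$. Put $U=\lceil16\nu\ln(8T)\rceil$.

**Small budgets.** Suppose $b<16U$. Use Algorithm 2 with $J=J_T$, and apply (4) with

$$\lambda=\max\{1/(B\sqrt t),\ (B^2M)^{-2/3},\ 2/M\}.$$

The regret is $\tilde O(B\sqrt T+(BK/b)^{2/3}T^{1/3}+B^2K/b)$. This matches (1), because $b$ is polylogarithmic.

**Parameters for large budgets.** Suppose $b\ge16U$. Fix an accuracy $\epsilon\in[1/(2T),1/2]$. Project $(B^2\epsilon)^{1/3}$ onto the interval $[2,b/(8U)]$ and round down to a power of two $W$. Set

$$\lambda=\frac{W\epsilon}{B^2}\le1,\qquad m=\Big\lceil C\Big(\frac1\lambda+\frac W{\epsilon\sqrt\lambda}\Big)\Big\rceil,\qquad \Lambda=\lceil C\log(KT)\rceil.$$

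By Lemma 2, with probability at least $1-\epsilon$, all estimates in a full run of Algorithm 3 satisfy

$$|\hat G-G|\le G/4+\epsilon/W.\tag{8}$$

For Fit we use the following result of Hazan and Kale (2014). Given $n$ unbiased stochastic gradients of norm at most $A$, their projected method minimizes a $\lambda$-strongly convex function to expected error $CA^2/(\lambda n)$.

The minimizer of $F(h,S,\cdot)$ lies in the ball of radius $2\sqrt{2|S|}/\lambda$, and $A^2\le128|S|$ on this ball. Thus Fit has expected error at most $|S|\xi$, where $\xi=C/(\lambda n)$. Choose $n=\tilde O(B^2/\epsilon^2)$ so that

$$\nu W\xi\log_2W\le\epsilon.$$

**Random fits reduce the average gain.** Define $\Gamma(h,S)=\tilde L(h)-\min_vF(h,S,v)\ge0$. Let $h'=\mathrm{Fit}(h,S)$. For any multiset $S'$,

$$\mathbb E\tilde L(h')\le\tilde L(h)-\Gamma(h,S)+|S|\xi,\tag{9}$$

$$\mathbb E\Gamma(h',S')\le\Gamma(h,S+S')-\Gamma(h,S)+|S|\xi.\tag{10}$$

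The first inequality is the guarantee for Fit with the penalty dropped. For the second, freeze the fitted vectors $\hat v$ and optimize the others. This gives $\min_vF(h,S+S',v)\le F(h,S,\hat v)-\Gamma(h',S')$.

Let $\Gamma_s(h)$ be the mean of $\Gamma(h,S)$ over $s$ draws from the current pool. In step 1 of Algorithm 3, let $h_s$ be the function after the coin toss at size $s$, and put $h_W=g$. Averaging (10) with the outcome in which nothing is fitted gives

$$\mathbb E\Gamma_s(h_s)\le\tfrac12\mathbb E\Gamma_{2s}(h_{2s})+\tfrac12s\xi.$$

Dividing by $s$ and telescoping, we obtain

$$W\,\mathbb E\Gamma_1(h_1)\le\mathbb E\Gamma_W(g)+\epsilon/\nu.\tag{11}$$

**Progress of one promotion.** Condition on $g$. Fix a comparator $(k,w)$ with $\|w\|\le B$, and put

$$\Delta=L(g)-L(k,w),\qquad u=\langle w,\phi_k\rangle-g,\qquad q=\operatorname{clip}h_1-g.$$

Norms of functions are taken in $L^2$. For the analysis, let all $\nu$ iterations run. Write $G_j$ for the gain of configuration $j$ in step 3.

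Smoothness of $\tilde\ell$ gives $G_j\le\Gamma(h_1,\{j\})$. The average of $G_j$ over the pool is therefore at most $\Gamma_1(h_1)$.

The residual in step 3 is $r=Y-g-q$, so

$$2\mathbb E[ru]=\Delta+\|u\|^2-2\mathbb E[qu]\ge\Delta+\tfrac12\|u\|^2-2\|q\|^2.$$

Taking $v=(w,-1)/W$ in the definition of the gain, and using $W\ge2$, yields

$$WG_k\ge\Delta-2\|q\|^2-2\epsilon.$$

The pool is empty after $\nu$ iterations, so $k$ is discarded in one of them. In that iteration, more than half of the pool has an estimate at least $\hat G_k$. One of these configurations has gain at most $2\Gamma_1(h_1)$. On the event (8), this implies $WG_k\le4W\Gamma_1(h_1)+3\epsilon$. Hence, in that iteration,

$$\Delta\le5\epsilon+2\|q\|^2+4W\Gamma_1(h_1).$$

Bound the last two terms by their sum over all iterations, and take expectations. The failure of (8) contributes at most $4\epsilon$. With (11), we get

$$\Delta\le13\epsilon+\sum_{\text{iterations}}\mathbb E\big[2\|q\|^2+4\Gamma_W(g)\big].\tag{12}$$

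The first proposal in each iteration satisfies

$$L(g+q/2)=\tfrac12L(g)+\tfrac12L(g+q)-\tfrac14\|q\|^2.$$

By (9), $\mathbb EL(g+q)\le L(g)+W\xi$. This proposal therefore improves on $g$ by at least $\mathbb E\|q\|^2/4-W\xi$ in expectation. Again by (9), the second proposal improves on $g$ by at least $\mathbb E\Gamma_W(g)-W\xi$.

By (12), the $2\nu$ expected improvements sum to at least $(\Delta-29\epsilon)/8$. Each promotion thus multiplies the expected value of $\Delta-29\epsilon$ by $1-1/(16\nu)$, or makes it smaller. Starting from $g=0$, the expected excess loss after $U$ promotions is at most $30\epsilon$.

**Regret.** Run this construction for $\epsilon=1/2,1/4,\dots$, always predicting with the last completed output, or with zero at first. Stop refining before $\epsilon$ falls below $1/(2T)$.

The deployed champion, its successor and the temporary fits use at most $3UW\le b/2$ slots. This leaves $\lfloor b/2\rfloor$ slots for screening. Our choice of $W$ gives

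$$m\le C\Big(\frac{B^2}{W\epsilon}+\frac{B\sqrt W}{\epsilon^{3/2}}\Big)=\tilde O\Big(\frac B{\epsilon^{3/2}}+\Big(\frac B\epsilon\Big)^{4/3}+\frac{B^2}{b\epsilon}\Big).$$

The run at accuracy $\epsilon$ takes $\tilde O(B^2/\epsilon^2+Km/b)$ rounds, and the resulting time bounds grow geometrically. Solving for $\epsilon$ shows that the excess loss in round $t$ is

$$\tilde O\Big(\frac B{\sqrt t}+\Big(\frac{BK}{bt}\Big)^{2/3}+B\Big(\frac K{bt}\Big)^{3/4}+\frac{B^2K}{b^2t}\Big).$$

Summing over $t$ proves the upper bound. ∎

### A.4 Lower bound in Theorem 2

Let $Y$ be a uniform sign. A *channel* consists of a distribution $p$ on $\{1,\dots,D\}$ and a vector $\beta\in[-1,1]^D$. Independently of $Y$, it draws $i\sim p$ and a sign $s$ with mean $\beta_i$. It outputs the feature $\phi=Ys\,e_i$. The *value* of the channel is $V=\sum_ip_i\beta_i^2$.

We have $\mathbb E[Y\mid\phi]=\langle\beta,\phi\rangle$, and this linear predictor has loss $1-V$. The mutual information satisfies $I(Y;\phi)\le V$.

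Different configurations will use channels that are independent given $Y$, so their information about $Y$ is subadditive. By Pinsker's inequality, any prediction from the features of a set $S$ of configurations has loss at least

$$1-2\sum_{k\in S}V_k.\tag{13}$$

**The learning term.** Let all features but one be zero. For the remaining configuration, take $p$ uniform and independent biases $\beta_i=\pm\rho$, where

$$\rho^2=c\min\{1,B/\sqrt T\},\qquad D=\lfloor B^2/\rho^2\rfloor.$$

At any time, the observations carry at most $T\rho^2/D$ information about each $\beta_i$. By Pinsker's inequality, its expected posterior variance is at least $\rho^2(1-2T\rho^2/D)\ge\rho^2/2$. This variance bounds the excess loss in each round from below. The regret is therefore at least $c\min\{T,B\sqrt T\}$.

If $K<100b$, this already matches (1). From now on assume $K\ge100b$, and put $m=\lceil100bT/K\rceil$.

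**Lemma 3.** Let $\pi_0,\pi_1$ be priors on channels with the following properties.

1. Under $\pi_1$, $\|\beta\|\le B$ and $\rho^2/4\le V\le\rho^2$.
2. Under $\pi_0$, $V\le\rho^2/(32b)$.
3. The two laws of $m$ draws $(i,s)$ from a random channel are within $0.01$ in total variation.

Then $R^*(B,K,b,T)\ge\rho^2T/8$.

*Proof.* Choose $k^*$ uniformly. In the real instance, draw its channel from $\pi_1$ and all other channels independently from $\pi_0$. In the null instance, draw every channel from $\pi_0$. Let $N^*$ count the rounds in which $k^*$ is live. In the null instance, $\mathbb EN^*\le bT/K$, and so $\Pr(N^*>m)\le0.01$.

Couple the instances by sharing the labels, the algorithm's randomness and all other configurations. Also couple the first $m$ observed draws from $k^*$ so that they agree with probability at least $0.99$. The two runs coincide if these draws agree and $N^*\le m$ in the null run. Hence, in the real instance,

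$$\mathbb EN^*\le bT/K+0.02T\le0.03T.$$

By (13), the expected regret against $(k^*,\beta)$ is at least $\rho^2(T/4-T/16-2\mathbb EN^*)\ge\rho^2T/8$. ∎

**Building the priors.** Put $N=Cm$ for a large constant $C$. Give the coordinates i.i.d. pairs $(\omega_i,\beta_i)$ of weights and biases, and set $p_i\propto\omega_i$. The *record* of coordinate $i$ is a list of $\mathrm{Poisson}(\omega_i)$ independent signs with mean $\beta_i$.

If $\sum_i\omega_i\ge N/2$, the records contain at least $m$ signs with probability at least $0.999$. Choosing $m$ of them at random, without replacement, then gives i.i.d. draws from the channel. It therefore suffices to verify two facts:

- The joint laws of the records under the two priors are within $0.001$ in total variation.
- Under each prior, its requirement in Lemma 3 and $\sum_i\omega_i\ge N/2$ hold together with probability at least $0.999$.

Conditioning the priors on these events then gives all three properties in Lemma 3.

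Let $\kappa_j$ be the law of $j$ signs that share a uniformly random mean $\pm\rho$. Its chi-squared divergence from the uniform law is

$$\chi_j=\tfrac12\big[(1+\rho^2)^j+(1-\rho^2)^j\big]-1.$$

This is zero for $j\le1$ and at most $2^j\rho^4$ otherwise.

**The second term.** We follow Paninski (2008). Take

$$\rho^2=c\min\{1,(B/N)^{2/3}\},\qquad D=\lfloor B^2/\rho^2\rfloor,\qquad \omega_i=N/D.$$

Biases are zero under $\pi_0$ and uniformly $\pm\rho$ under $\pi_1$, so the values are $0$ and $\rho^2$. The chi-squared divergence between the joint records is

$$\cosh(\rho^2N/D)^D-1\le\exp\big(\rho^4N^2/(2D)\big)-1\le e^{c^3}-1.$$

For small $c$, Lemma 3 applies.

**The third term.** We hide the signal behind heavy coordinates, as in Chan et al. (2014) and Diakonikolas and Kane (2016). Assume $N\le B^4$, since otherwise the previous construction gives a larger bound. Take

$$\rho^2=c\min\{1,BN^{-3/4}\},\qquad D=\lfloor B^2/\rho^2\rfloor,\qquad q=N/D\le1/2.$$

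With probability $q$, a coordinate is heavy, with weight $1$ and bias $0$. Otherwise it has weight $q$, and its bias is zero under $\pi_0$ and uniformly $\pm\rho$ under $\pi_1$.

The total weight is always at least $N$. With probability at least $0.999$ there are at most $1.1N$ heavy coordinates, and then $V\ge\rho^2/4$ under $\pi_1$.

Under $\pi_0$, each list of length $j$ has probability at least $qe^{-1}2^{-j}/j!$. The chi-squared divergence for one record is thus at most

$$\sum_{j\ge2}\frac{e\,q^{2j-1}}{j!}\chi_j\le e^3q^3\rho^4.$$

Since $Dq^3\rho^4\le4N^3\rho^8/B^4\le4c^4$, the joint records are close for small $c$, and Lemma 3 applies.

**The fourth term.** We match moments, as in Wu and Yang (2019), while keeping the decoys so weak that even $b$ of them are of little use. Let $h=\lceil C\log N\rceil$. Take the nodes $q_0=c/(bh^2)$ and $q_l=l^2/h^2$ for $1\le l\le h$. The Lagrange weights

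$$\alpha_l=\prod_{j\ne l}\frac{q_j}{q_j-q_l}$$

satisfy $\sum_l\alpha_lf(q_l)=f(0)$ for every polynomial $f$ of degree at most $h$. In particular, $\sum_l\alpha_l=1$. We have $\alpha_0>0$, and for $l\ge1$,

$$|\alpha_l|=\frac{q_0}{q_l-q_0}\cdot\frac{2(h!)^2}{(h-l)!\,(h+l)!}\le\frac{4c}{bl^2}.$$

Writing $\alpha_l^\pm$ for the positive and negative parts, we get $\sum_l\alpha_l^-\le7c/b$ and $\sum_l|\alpha_l|\le2$.

Let $D$ be sufficiently large, and define the priors as follows.

- Under $\pi_1$, for each $l$, a coordinate has weight $q_l$ and a uniform bias $\pm\rho$ with probability $N\alpha_l^+/(Dq_l)$. Otherwise its weight and bias are zero.
- Under $\pi_0$, use $\alpha_l^-$ in place of $\alpha_l^+$. The remaining coordinates have weight $N/D$ and bias zero.

Put $f_j(q)=e^{-q}q^{j-1}/j!$. On lists of length $j\ge1$, the contributions of biased coordinates under $\pi_1$ and $\pi_0$ differ by

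$$\frac ND\,\kappa_j\sum_l\alpha_lf_j(q_l).$$

Because $\kappa_1$ is uniform, the unbiased coordinates under $\pi_0$ contribute $\frac ND\kappa_jf_j(0)$, up to a total error $O(D^{-2})$ as $D\to\infty$.

The Taylor coefficients of all the $f_j$ in degrees above $h$ have total absolute value at most $\sum_{u>h}2^u/u!$. The lower degrees cancel exactly. Summing over the $D$ coordinates, the total variation between the joint records is at most

$$2N\sum_{u>h}\frac{2^u}{u!}+O(D^{-1})\le0.001.$$

It remains to check the values and norms.

Under $\pi_0$, the unbiased coordinates have total weight at least $N/2$ with probability tending to one as $D\to\infty$. The biased coordinates have expected total weight at most $7cN/b$. For small $c$, Markov's inequality gives $V\le\rho^2/(32b)$ with the required probability.

Under $\pi_1$, the total weight has mean at least $N$ and variance at most $2N$, so it is at least $N/2$ with the required probability. On that event $V=\rho^2$. The expected number of biased coordinates is at most $2N/q_0$. By Markov's inequality, the norm requirement holds with the required probability when

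$$\rho^2=c'\min\{1,B^2/(Nbh^2)\}$$

for a small constant $c'$. Lemma 3 applies once more.

**Combining the bounds.** If $bT\le K$, then $N=O(1)$, and the construction for the second term gives regret $\Omega(T)$. Otherwise $N=\Theta(bT/K)$. The three constructions then give, up to constants and truncation at $T$,

$$(BK/b)^{2/3}T^{1/3},\qquad B(K/b)^{3/4}T^{1/4},\qquad \frac{B^2K}{b^2\log^2T}.$$

Together with the learning term, these prove Theorem 2. ∎

### A.5 One and two live models

**Proof of Theorem 3.** *One live model.* We use the argument of Auer et al. (2002). Give every configuration a one-dimensional channel with bias $1/2$, except for a uniformly random $k^*$ with bias $1/2+\varepsilon$, where $\varepsilon=c\sqrt{K/T}$.

A prediction from configuration $k$ has loss at least $1-\beta_k^2$. The regret is therefore at least $\varepsilon(T-\mathbb EN^*)$, where $N^*$ counts the rounds in which $k^*$ is live.

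Compare this instance with the one in which all biases are $1/2$. Each observation of $k^*$ contributes at most $C\varepsilon^2$ to the Kullback–Leibler divergence. Pinsker's and Jensen's inequalities give

$$\mathbb EN^*\le T/K+CT\varepsilon\sqrt{T/K}\le3T/4,$$

which proves the lower bound.

*Two live models.* Put $m=\lceil C_1T^{3/4}\rceil$, $\lambda=T^{-1/2}$ and $\Lambda=\lceil C\log(KT)\rceil$. All validation and screening estimates below are accurate except with probability $1/T$, which adds $O(1)$ to the regret. Fix $(k,w)$ with $\|w\|\le1$. The algorithm has three phases and stops whenever it reaches round $T$.

First, make seed passes over all $K$ configurations with a common lease $m'=1,2,4,\dots$, until $m'\ge m$. One slot holds the predictor with the smallest upper confidence value so far, and this predictor is deployed. Once the pass with lease $m'$ ends, the proof of Proposition 1 bounds the expected excess loss of every later deployed seed by $C/\sqrt{m'}$. That pass lasts $\tilde O(Km')$ rounds, so the phase costs $\tilde O(K\sqrt m)$.

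Second, freeze the deployed predictor $g$. Use the other slot to screen every configuration with parameters $(\lambda,m)$. This also costs $\tilde O(K\sqrt m)$. By Lemma 2, each estimate satisfies $|\hat G-G|\le\gamma G+C\lambda$, with $\gamma=40/\sqrt{\lambda m}\le T^{-1/8}/6$. By (3), the configuration $\hat k$ with the largest estimate has

$$G_{\hat k}\ge(1-2\gamma)\big(L(g)-L(k,w)\big)-C\lambda.$$

Consequently,

$$\mathbb E[L(g)-G_{\hat k}]-L(k,w)\le C\gamma/\sqrt m+C\lambda\le C/\sqrt T.$$

Third, for the remaining $T'$ rounds, run online gradient descent from zero on $v\mapsto\tilde\ell(g+\langle v,\psi_{\hat k}\rangle,Y)$, with step size $1/(\lambda T')$. Clip its predictions.

For convex losses with gradient norms at most $A$, step size $\eta'$ gives regret at most $\|v\|^2/(2\eta')+\eta'A^2T'/2$ against any $v$ (Zinkevich, 2003). Here $A^2\le32$, and

$$\tilde L(g+\langle v^\circ,\psi_{\hat k}\rangle)+\lambda\|v^\circ\|^2\le L(g)-G_{\hat k}.$$

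The expected loss in this phase is thus at most $T'\,\mathbb E[L(g)-G_{\hat k}]+16/\lambda$. Adding the three phases gives regret $C\sqrt T+\tilde O(KT^{3/8})$. ∎
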